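# The Width of Equivariant Layers on Subset Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the hidden orbits of $S_n$-equivariant networks with one hidden layer must be in order to span all degree-$d$ equivariant maps on $r$-subset features. Put $N=\binom nr$. For $d$ large and $r$ large in terms of $d$, the answer is $N^d$ when $2r\le n\le rd$, is $d^{rd}$ when $rd\le n\le rd^2$, and is $N^{d/2}$ when $n\ge rd^2$, up to a factor $1+o(1)$ in the exponent. For $r=\lfloor n/2\rfloor$ and $d=2,3,4$ it is $2^n$, $4^n$ and $6^n$, up to polynomial factors. Below the threshold, some nonzero equivariant map of Gaussian degree $d$ is orthogonal to every such network, whatever the activations and the number of channels.

## Introduction

In a coordinatewise equivariant layer, a finite group $G$ permutes the hidden neurons. The neurons therefore come in orbits, and a neuron cannot be used without the rest of its orbit. A neuron in a small orbit has a large stabiliser, which restricts what it can read from the input.

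The restriction is already visible for $S_3$, acting on pairs of vectors $x,x'\in\mathbb R^3$. With $\mathbf 1=(1,1,1)$, put
$$
P(x,x')=\det(x,x',\mathbf 1)\,(x\times\mathbf 1).
$$
An odd permutation introduces a sign in both factors, so $P$ is an equivariant cubic map to $\mathbb R^3$. If $(x,x')$ has a nontrivial stabiliser, then $x,x',\mathbf 1$ lie in a plane and $P(x,x')=0$. By Lemma 1.2 below, the Gaussian cubic part of $P$ is then orthogonal to every layer whose hidden orbits have fewer than six elements.

We construct maps of this kind for the symmetric group acting on subsets, and show that the resulting lower bounds have asymptotically the correct exponent.

### From spanning to width

Shayestehfar [Sha26] shows that the degree-$d$ Gaussian component of a layer is a scalar, supplied by the activation, times a polynomial supplied by the linear maps. A polynomial that the linear maps miss is a *coordinate obstruction*, and no activation removes it. Copies of the regular representation have no such obstruction [Sha26, Proposition 5.3], but each copy has $|G|$ neurons.

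We ask how far $|G|$ can be reduced for the main family in that paper, the representations $V_{n,r}$ of $S_n$ on $r$-subsets of $[n]$. Let $w_d(n,r)$ be the least $w$ such that hidden orbits of size at most $w$ span all homogeneous degree-$d$ equivariant maps $V_{n,r}\to V_{n,r}$. All permutation representations are allowed as hidden spaces, with any number of orbits.

Write $N=\binom nr$. Computing each monomial separately gives $w_d(n,r)\le N^d$. For large $r$, a classical rank argument gives a lower bound of about $N^{d/2}$.

### How wide must one layer be?

Each of these bounds is correct in one range of $n$. Between the two ranges, the exponent does not depend on $n$ to first order. Theorem 4.7 states that
$$
\ln w_d(n,r)=(1+o(1))\,d\cdot
\begin{cases}
\ln N,&2r\le n\le rd,\\
r\ln d,&rd<n<rd^2,\\
\tfrac12\ln N,&n\ge rd^2.
\end{cases}
\tag{1}
$$
Here $o(1)\to0$ as $d\to\infty$, uniformly in $r\ge r_0(d)$ and $n\ge2r$. At this accuracy, the first transition is the point $n=rd+r$ at which the marked-orbit basis stabilises [Sha26, Theorem 6.10].

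For subsets of half size we prove more. For fixed $d\ge2$ and large $n$, Theorem 4.1 gives a constant $C$ with
$$
\left(\frac{2^{d+1}-1}{2(d+1)\log_2(d+1)}\right)^{n}n^{-C}
\;\le\; w_d(n,\lfloor n/2\rfloor)\;\le\;
\left\lceil\frac{2^{d+1}}{d+2}\right\rceil^{n}.
\tag{2}
$$
For $d=2,3,4$ the upper bound is attained up to a polynomial factor. When $2^{d+1}$ divides $n$, the lower bound also holds for one explicit marked-orbit map (Theorem 4.3).

The proofs identify equivariant maps with forms of degree $n$ on the fixed space $(\mathbb R^2)^{\otimes(d+1)}$. A form of small degree along every rank-one direction gives a map that vanishes on every input with a small orbit. A dimension count produces such a form in one degree, and its powers provide obstructions for all large $n$.

### Consequences for architectures and tensors

By (2), equivariant hidden layers on half-size subsets need $N^{d-\log_2d+O(\log\log d)}$ neurons in the worst case, once $n$ is large in terms of $d$. For $d\ge3$ and large $n$, a single hidden layer with no symmetry constraint computes the same maps with $N^{0.78d}$ neurons (Proposition 5.1). For large $d$, equivariance of the hidden layer thus costs a positive power of the width.

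The method also applies to bilinear maps. For a general $\ell\times\ell\times\ell$ tensor, a rank decomposition of the $n$th Kronecker power that is invariant under permuting the $n$ factors has at least $(\ell^2/17)^n n^{-O_\ell(1)}$ terms (Theorem 5.2). The obvious decomposition has at most $\ell^{2n}$ terms.

### Relation to existing work and scope

We use the factorisation theorem of [Sha26], whose $S_4$ example exhibits a coordinate obstruction for one fixed hidden representation. Regular hidden actions are used for universality in [Rav20]. Lower bounds for other symmetric architectures appear in [MFSL19, ZB22]. Passing from a small orbit to a large alternating subgroup is familiar from the support theorems for symmetric circuits [DW20]. We need a version for orbits of size $\lambda^n$ with arbitrary $\lambda>1$, and derive it from Bochert's argument [DM96, Theorem 3.3B].

The identification of $S_n$-invariant tensors with forms is classical. Landsberg and Manivel [LM04] use it to study equations of secant varieties. Kaski and Michałek [KM24] use it to bound asymptotic rank from above when such equations are absent. Dimension counts that produce equations for low-rank tensors appear in [KV21]; our count controls the degree along rank-one directions. The sextic used for $d=4$ is a known invariant [LT06, OS16]. The upper bound in (2) rests on the generic rank of binary tensors [CGG11], and the unconstrained upper bound rests on [BCK+26].

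The best earlier lower bound for $w_d(n,r)$ that we know of is the rank argument recalled in Proposition 4.5. Linear rank methods cannot give bounds beyond $O_d(N^{\lceil d/2\rceil})$ [EGOW18], which (2) exceeds for large $d$. All our results concern a single hidden layer.

### Organisation

Section 1 defines the spanning width and translates equivariant maps into forms. Section 2 proves the upper bounds, and Section 3 constructs the obstructions. Section 4 proves (1) and (2), and Section 5 compares symmetric and unconstrained decompositions. A lemma on permutation groups is proved in the appendix.

## 1. Preliminaries

Representations are finite-dimensional, real and orthogonal unless stated otherwise. A *form* is a homogeneous polynomial. Throughout, $d\ge2$ and $p=d+1$.

### 1.1. Layers and spanning width

Let $L,K$ be representations of a finite group $G$, and let $\mathcal B$ be a transitive $G$-set. Equivariant linear maps $A:L\to\mathbb R^{\mathcal B}$ and $R:\mathbb R^{\mathcal B}\to K$ give vectors $u_b=A^*b$ and $v_b=Rb$. The associated *layer* and its degree-$d$ *coordinate polynomial* are
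$$
F(x)=\sum_{b\in\mathcal B}\sigma(\langle x,u_b\rangle)\,v_b,
\qquad
Q(x)=\sum_{b\in\mathcal B}\langle x,u_b\rangle^d\,v_b .
$$
The activation $\sigma$ is arbitrary, provided that $\sigma(\langle x,u_b\rangle)$ is square-integrable for the standard Gaussian measure on $L$. In particular, it may contain a bias.

A *network of orbit size at most $w$* is a finite sum of layers with $|\mathcal B|\le w$. Each summand has its own $G$-set, linear maps and activation.

Let $\Pi_d$ be the projection onto the $d$th Gaussian chaos. It is injective on the space $\operatorname{Poly}_d(L,K)$ of homogeneous degree-$d$ maps. By [Sha26, Theorem 3.6], $\Pi_dF$ is a scalar multiple of $\Pi_dQ$.

**Definition 1.1.** The *spanning width* $w_d(L,K)$ is the least $w\ge1$ such that the coordinate polynomials of layers with $|\mathcal B|\le w$ span $\operatorname{Poly}_d(L,K)^G$. For $G=S_n$ and $1\le r\le n$, put $w_d(n,r)=w_d(V_{n,r},V_{n,r})$.

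The spanning width has a dual description that does not mention layers.

**Lemma 1.2.**

(a) *We have $w_d(L,K)>w$ if and only if some nonzero $P\in\operatorname{Poly}_d(L,K)^G$ vanishes at every $u\in L$ with $|Gu|\le w$. Here $w\ge1$ is real.*

(b) *For such a $P$, the nonzero map $\Pi_dP$ is orthogonal in Gaussian $L^2$ to every network of orbit size at most $w$.*

*Proof.* Give $\operatorname{Poly}_d(L,K)$ the inner product $(P,Q)=\langle\Pi_dP,\Pi_dQ\rangle_{L^2}/d!$. Then
$$
\bigl(P,\langle\,\cdot\,,u\rangle^dv\bigr)=\langle P(u),v\rangle .
\tag{3}
$$
For $P=\langle\,\cdot\,,u'\rangle^dv'$ this is Mehler's identity [Sha26, Lemma 1.2], and such maps span.

The linear maps of a layer with $\mathcal B=G/S$ correspond to an arbitrary pair $u\in L^S$, $v\in K^S$, through $u_{gS}=gu$ and $v_{gS}=gv$. For equivariant $P$, equation (3) gives $(P,Q)=|\mathcal B|\langle P(u),v\rangle$. Since $P(u)\in K^S$, this is zero for all $u,v$ exactly when $P$ vanishes on $L^S$. Letting $S$ range over the subgroups of index at most $w$ proves (a). Part (b) follows because $\Pi_dF$ is a multiple of $\Pi_dQ$. ∎

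Below the spanning width, the best approximation to $\Pi_dP$ is therefore the zero map.

### 1.2. Equivariant maps as forms

Let $E=(\mathbb F^\ell)^{\otimes p}$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We call a tensor $z_1\otimes\dots\otimes z_p$ *rank-one*. Reading a $p\times n$ array of tensor factors by rows or by columns gives an $S_n$-equivariant identification
$$
\bigl((\mathbb F^\ell)^{\otimes n}\bigr)^{\otimes p}=E^{\otimes n}.
$$

By polarisation, forms $f$ of degree $n$ on $E$ correspond bijectively to $S_n$-invariant linear functionals $\tau_f$ on this space, with $\tau_f(y^{\otimes n})=f(y)$. We write $\tau_f(u_1,\dots,u_p)$ for the value at $u_1\otimes\dots\otimes u_p$, where $u_i\in(\mathbb F^\ell)^{\otimes n}$. We also regard $\tau_f$ as a functional on $\operatorname{Sym}^nE$. Then
$$
\tau_f(t^ky^{n-k})=\frac{(n-k)!}{n!}\,\partial_t^kf(y)\qquad(t,y\in E).
\tag{4}
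$$

Unless stated otherwise, $\mathbb F=\mathbb R$ and $\ell=2$, so that $(\mathbb R^2)^{\otimes n}=\bigoplus_rV_{n,r}$. The space $E$ has a basis $e_\alpha$ and coordinates $y_\alpha$, indexed by $\alpha\subseteq[p]$. For $A_1,\dots,A_p\subseteq[n]$,
$$
e_{A_1}\otimes\dots\otimes e_{A_p}=e_{\alpha(1)}\otimes\dots\otimes e_{\alpha(n)},
\qquad \alpha(j)=\{i:j\in A_i\}.
$$
The exponents of the monomial $\prod_jy_{\alpha(j)}$ are thus the cell sizes in the Venn diagram of $A_1,\dots,A_p$. Its *weight* is $(|A_1|,\dots,|A_p|)$.

**Definition 1.3.** A form has *type $(n,r)$* if it has degree $n$, all its monomials have weight $(r,\dots,r)$, and it is invariant under permuting the first $d$ factors of $E$.

The second condition says that $\tau_f$ depends only on the $V_{n,r}$-components of its arguments. The third says that $\tau_f$ is symmetric in its first $d$ arguments. Hence
$$
\langle P_f(x),v\rangle=\tau_f(x,\dots,x,v)
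$$
defines an isomorphism $f\mapsto P_f$ from the forms of type $(n,r)$ onto $\operatorname{Poly}_d(V_{n,r},V_{n,r})^{S_n}$.

In such a form, every $y_\alpha$ with $\alpha\ne\varnothing$ has exponent at most $r$. Therefore
$$
\dim\operatorname{Poly}_d(V_{n,r},V_{n,r})^{S_n}\le(r+1)^{2^p}.
\tag{5}
$$
Counting all neurons in a smallest spanning family, rather than those in its largest orbit, changes $w_d(n,r)$ by at most this factor.

## 2. Small orbits that span

Our upper bounds use only hidden orbits of colourings of $[n]$. Let $Z_w\subseteq\operatorname{Sym}^nE$ be the span of all products
$$
t_1^{\mu_1}\cdots t_q^{\mu_q},
\qquad t_1,\dots,t_q\text{ rank-one},
\qquad \frac{n!}{\mu_1!\cdots\mu_q!}\le w,
$$
where $q$ is arbitrary.

**Lemma 2.1.** *If $w_d(n,r)>w\ge1$, then $\tau_f(Z_w)=0$ for some nonzero form $f$ of type $(n,r)$.*

*Proof.* Take $P=P_f$ as in Lemma 1.2(a). Let $S=S_{\mu_1}\times\dots\times S_{\mu_q}$ have index at most $w$. Then $P_f$ vanishes on $V_{n,r}^S$. Polarising gives $\tau_f(u_1,\dots,u_p)=0$ for $S$-fixed vectors $u_i$ in $V_{n,r}$, and hence for $S$-fixed vectors in $(\mathbb R^2)^{\otimes n}$. Given $t_c=z_{c,1}\otimes\dots\otimes z_{c,p}$, apply this to $u_i=\bigotimes_cz_{c,i}^{\otimes\mu_c}$. ∎

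Put $q_d=\lceil2^p/(p+1)\rceil$. Catalisano, Geramita and Gimigliano [CGG11] prove that sums of $q_d$ rank-one tensors are Zariski dense in $(\mathbb C^2)^{\otimes p}$.

**Proposition 2.2.** *For $1\le r\le n$,*

(a) $w_d(n,r)\le N^d$;

(b) $w_d(n,r)\le q_d^{\,n}$;

(c) $w_d(n,r)\le\bigl(\mathrm e^4\max\{p,\sqrt{n/r}\}\bigr)^{rp}$.

*Proof.* (a) A vector with at most $d$ nonzero coordinates has an orbit of size at most $N^d$. A degree-$d$ map that vanishes on all such vectors is zero. Apply Lemma 1.2(a).

(b) Let $q=q_d$. By the multinomial theorem, $(t_1+\dots+t_q)^n\in Z_{q^n}$ for all rank-one $t_c$. If $\tau_f(Z_{q^n})=0$, then $f(t_1+\dots+t_q)=0$. This is a polynomial identity in the factors of the $t_c$, so it also holds over $\mathbb C$. Density gives $f=0$, and Lemma 2.1 applies.

(c) Let $f\ne0$ have type $(n,r)$, and let $w$ be the stated bound. We show in three steps that $\tau_f(Z_w)\ne0$.

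*Points lying in at most one set share a colour.* Among the monomials $X$ in the $e_\alpha$ with $\tau_f(X)\ne0$, choose one with as many factors $e_\varnothing$ as possible. Write $X=X_0X_1$, where $X_0=e_\varnothing^{k_0}\prod_{i=1}^pe_{\{i\}}^{k_i}$ and $X_1$ is the product of the $h$ factors with $|\alpha|\ge2$.

The tensor $t(z)=\sum_\alpha(\prod_{i\in\alpha}z_i)e_\alpha$ is rank-one. The coefficient of $\prod_{i=1}^pz_i^{k_i}$ in $t(z)^{n-h}$ is a positive multiple of $X_0$ plus a combination of monomials with more factors $e_\varnothing$. By the choice of $X$, we have $\tau_f(t^{n-h}X_1)\ne0$ for some $t=t(z)$.

*The other points are grouped into tangent spaces.* Assign each factor $e_\alpha$ of $X_1$ to the nonempty set $\beta=\alpha\setminus\{\min\alpha\}$. Let $m_\beta$ be the number of factors assigned to $\beta$. Since $X$ has weight $(r,\dots,r)$,
$$
\sum_\beta m_\beta=h,\qquad\sum_\beta(|\beta|+1)m_\beta\le rp .
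$$
The factors assigned to $\beta$ lie in $T_\beta=\operatorname{span}\{e_{\beta\cup\{i\}}:i\notin\beta\}$.

Every $\xi\in T_\beta$ is the derivative at $e_\beta$ of a curve of rank-one tensors, so it is a limit of sums of two rank-one tensors. The powers $\xi^m$ span $\operatorname{Sym}^mT_\beta$. This space therefore lies in the span of the products $t_1^it_2^{m-i}$ with $t_1,t_2$ rank-one. Since $1/(i!\,(m-i)!)\le2^m/m!$, we obtain
$$
t^{n-h}X_1\in Z_{w'},\qquad w'=\prod_{\beta\ne\varnothing}\frac{(2n)^{m_\beta}}{m_\beta!}.
$$

*Count the colourings.* Put $\zeta=\min\{1/p,\sqrt{r/n}\}$. Using $x^m/m!\le\mathrm e^x$ and $(1+\zeta)^p-1\le2p\zeta$,
$$
w'\le\zeta^{-rp}\exp\Bigl(2n\sum_{\beta\ne\varnothing}\zeta^{|\beta|+1}\Bigr)
\le\zeta^{-rp}\exp(4pn\zeta^2)
\le\zeta^{-rp}\mathrm e^{4rp}=w .
$$
Lemma 2.1 completes the proof. ∎

## 3. Coordinate obstructions from rank-one degree

A lower bound has to exclude every subgroup of small index, including those that are not stabilisers of colourings. One condition on $f$ does this. Definition 3.1, Theorem 3.3 and Lemma 3.5 apply to every $\ell\ge2$ and to both fields.

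### 3.1. Rank-one degree and small orbits

**Definition 3.1.** The *rank-one degree* $\delta(f)$ of a nonzero form $f$ on $E$ is the largest $k$ such that $\partial_t^kf\ne0$ for some rank-one $t$. The *ratio* of a nonconstant form is $\deg f/\delta(f)$.

Rank-one tensors span $E$, so a nonconstant form has $\delta(f)\ge1$. The Leibniz rule gives $\delta(fg)\le\delta(f)+\delta(g)$. For example, the determinant of an $m\times m$ matrix is affine along rank-one directions and has ratio $m$.

**Lemma 3.2.** *For $\lambda>1$ and $c\ge0$ there is a constant $C$ such that the following holds for large $n$. Every subgroup of $S_n$ of index less than $\lambda^nn^{-C}$ contains $\operatorname{Alt}(\Omega)$ for some $\Omega\subseteq[n]$ with $|\Omega|>n/\lambda+c$.*

Here $\operatorname{Alt}(\Omega)$ fixes every point outside $\Omega$. The proof is in Appendix A.

**Theorem 3.3.** *Fix $\ell$, $\lambda>1$ and $c\ge0$. Let $C$ be as in Lemma 3.2, and let $n$ be large. If $f$ has degree $n$ and $\delta(f)\le n/\lambda+c$, then*
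$$
\tau_f(u_1,\dots,u_p)=0
$$
*whenever the $S_n$-orbit of $u_1\otimes\dots\otimes u_p$ has fewer than $\lambda^nn^{-C}$ elements.*

*Proof.* We may assume that no $u_i$ is zero. By Lemma 3.2, the tensor is fixed by some $\operatorname{Alt}(\Omega)$ with $k=|\Omega|>n/\lambda+c$. For large $n$ we also have $k\ge\max\{5,\ell+1\}$.

The group $\operatorname{Alt}(\Omega)$ preserves each line $\mathbb Fu_i$. It is perfect, so it fixes each $u_i$. Every word in $[\ell]^n$ has two equal letters in $\Omega$, and is therefore fixed by a transposition in $\operatorname{Sym}(\Omega)$. Hence $\operatorname{Alt}(\Omega)$ and $\operatorname{Sym}(\Omega)$ have the same orbits on words, and $\operatorname{Sym}(\Omega)$ fixes each $u_i$.

Consequently each $u_i$ is a combination of vectors $z^{\otimes\Omega}\otimes u'$. It follows that $u_1\otimes\dots\otimes u_p$ is a combination of tensors $t^{\otimes\Omega}\otimes\xi$ with $t$ rank-one. Since $k>\delta(f)$, equation (4) shows that $\tau_f$ vanishes on $t^k\operatorname{Sym}^{n-k}E$. ∎

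**Corollary 3.4.** *If, in addition, $f$ has type $(n,r)$, then $P_f$ vanishes at every vector whose orbit has fewer than $\lambda^nn^{-C}$ elements. Hence $w_d(n,r)\ge\lambda^nn^{-C}$.*

*Proof.* The stabiliser of $u$ fixes $u\otimes\dots\otimes u\otimes P_f(u)$, and the value of $\tau_f$ on this tensor is $\|P_f(u)\|^2$. Apply Theorem 3.3 and Lemma 1.2(a). ∎

### 3.2. Forms of large ratio

Taking powers does not decrease the ratio, so we may search for a form in whichever degree is convenient. A count of linear conditions succeeds when the degree is comparable to the number of variables.

**Lemma 3.5.** *Choose $D\ge2$ coordinates of $E$, and let $b\ge1$ be an integer with*
$$
\binom{b+\ell-1}{\ell-1}^{p}<2^b .
$$
*Then some nonzero form $f$ of degree $D-1$ in these coordinates has $\delta(f)\le b-1$.*

*Proof.* Put $m=D-1$. If $b>m$, every nonzero form of degree $m$ will do. Assume $b\le m$.

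For $t=z_1\otimes\dots\otimes z_p$, the expression $\partial_t^bf$ is homogeneous of degree $b$ in each $z_i$, and of degree $m-b$ in the chosen coordinates. Its vanishing imposes at most
$$
\binom{b+\ell-1}{\ell-1}^{p}\binom{2m-b}{m-b}
$$
linear conditions on the $\binom{2m}{m}$ coefficients of $f$. There is a nonzero solution, because
$$
\binom{2m}{m}\Big/\binom{2m-b}{m-b}=\prod_{j=m-b+1}^m\Bigl(1+\frac mj\Bigr)\ge2^b .\qquad∎
$$

We now return to $\ell=2$ and $\mathbb F=\mathbb R$.

**Corollary 3.6.** *Let $p\ge6$. In any $D\ge2$ of the coordinates $y_\alpha$ there is a form of ratio at least $(D-1)/(2p\log_2p)$.*

*Proof.* Take $b=\lfloor2p\log_2p\rfloor+1$. Then $b+1\le p^2$, so $(b+1)^p\le p^{2p}<2^b$. ∎

For small $p$, explicit forms do better.

**Example 3.7.** Grouping the factors of $E$ into two sets turns a tensor into a matrix, and rank-one tensors into matrices of rank at most one. For $p=3$, a $2\times2$ minor has ratio $2$. For $p=4$, the $4\times4$ determinant has ratio $4$.

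For $p=5$, let $U\subseteq(\mathbb R^2)^{\otimes6}$ be the five-dimensional space of $\mathrm{SL}_2$-invariants, and let $\pi$ be the orthogonal projection onto it. The $(-1)$-eigenspace of the transposition $(12)$ on $U$ is $(\Lambda^2\mathbb R^2\otimes(\mathbb R^2)^{\otimes4})^{\mathrm{SL}_2}$, which has dimension two. Thus $S_6$ acts on $U$ with determinant one, and
$$
\tau_f(u_1,\dots,u_5)=\det(\pi u_1,\dots,\pi u_5)
$$
defines a nonzero sextic $f$ on $E$.

If $(12)$ fixes every $u_i$, the five vectors $\pi u_i$ lie in a three-dimensional space and the determinant vanishes. Hence $\tau_f(t^2t_3t_4t_5t_6)=0$ for all rank-one $t,t_3,\dots,t_6$. By (4), $\delta(f)=1$, so $f$ has ratio $6$.

To obtain forms of type $(n,r)$, we symmetrise by multiplication. Let $\Gamma_0$ be the group of order $2^pp!$ that acts on the indices $\alpha$ by permutations of $[p]$ and by the flips $\alpha\mapsto\alpha\mathbin\triangle\{i\}$. It preserves rank-one tensors, and hence preserves $\delta$.

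**Lemma 3.8.** *Let $\Gamma\le\Gamma_0$. Suppose there is a form of ratio at least $\lambda$ in a $\Gamma$-stable set of coordinates. Then there is such a form $g$ which is $\Gamma$-invariant, has degree divisible by $|\Gamma|$, and has all its monomials of the same weight.*

*Proof.* Let $f$ be the given form. The forms of degree $\deg f$ killed by $\partial_t^{\delta(f)+1}$ for all rank-one $t$ make up a linear space. This space is stable under the diagonal torus of $\mathrm{GL}_2^{\,p}$, so it contains each weight component of $f$. Choose a nonzero component $f_0$ and put $g=\prod_{\gamma\in\Gamma}\gamma f_0$. ∎

## 4. The spanning width of subset representations

### 4.1. Subsets of half size

Put
$$
\lambda_2=2,\qquad\lambda_3=4,\qquad\lambda_4=6,\qquad
\lambda_d=\frac{2^p-1}{2p\log_2p}\quad(d\ge5).
$$
Then $\lambda_d=q_d$ for $d\le4$, and $q_d/\lambda_d=O(\log d)$.

**Theorem 4.1.** *For each $d\ge2$ there is a constant $C$ such that, for all large $n$,*
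$$
\lambda_d^{\,n}\,n^{-C}\le w_d(n,\lfloor n/2\rfloor)\le q_d^{\,n}.
$$

*Proof.* The upper bound is Proposition 2.2(b).

By Corollary 3.6 and Example 3.7, there is a form of ratio at least $\lambda_d$. Apply Lemma 3.8 with $\Gamma=\Gamma_0$, and let $m=\deg g$. A flip replaces an entry $k$ of the weight by $m-k$, so $g$ has weight $(m/2,\dots,m/2)$.

Write $n=jm+s$ with $0\le s<m$. The form
$$
f=g^j\,y_\varnothing^{\lceil s/2\rceil}\,y_{[p]}^{\lfloor s/2\rfloor}
$$
has type $(n,\lfloor n/2\rfloor)$ and satisfies $\delta(f)\le n/\lambda_d+m$. Apply Corollary 3.4. ∎

The best possible ratio determines the base of the exponential within an absolute constant.

**Proposition 4.2.** *Let $\lambda^*$ be the supremum of the ratios of forms on $E$. Every limit point of $w_d(n,\lfloor n/2\rfloor)^{1/n}$ lies in $[\lambda^*,\mathrm e\lambda^*]$.*

*Proof.* The preceding proof applies to any form of ratio greater than one. This gives the lower bound, and shows that $\lambda^*\le q_d$.

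For $m\ge1$ put $b=\lceil m/\lambda^*\rceil$. Every nonzero form of degree $m$ has $\delta\ge b$. By (4), the spaces $t^b\operatorname{Sym}^{m-b}E$ with $t$ rank-one therefore span $\operatorname{Sym}^mE$. Iterate this with $m_1=n$ and $m_{j+1}=m_j-b_j$ until the degree is zero. We obtain $\operatorname{Sym}^nE=Z_w$, where
$$
w=\prod_j\binom{m_j}{b_j}\le\prod_j(\mathrm em_j/b_j)^{b_j}\le(\mathrm e\lambda^*)^n .
$$
Apply Lemma 2.1. ∎

### 4.2. An explicit map

For $d\ge5$ our obstruction comes from a dimension count. It nevertheless gives a lower bound for a specific marked-orbit map. For $n=2^pk$, define $\Psi_n:V_{n,n/2}\to V_{n,n/2}$ by
$$
\Psi_n(x)=\sum x_{A_1}\cdots x_{A_d}\,e_{A_p}.
$$
The sum runs over all $(A_1,\dots,A_p)$ whose Venn diagram has exactly $k$ points in each of its $2^p$ cells.

We use two results on coefficients.

- If the convex hull of the exponents of a complex Laurent polynomial contains the origin, then some positive power of it has a nonzero constant term [DvdK98].
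- The diagonal coefficients of a rational power series satisfy a nontrivial linear recurrence with polynomial coefficients [Lip88].

**Theorem 4.3.** *For each $d\ge2$ there is a constant $C$ such that, for all large $n$ divisible by $2^p$, the map $\Psi_n$ is not a Gaussian $L^2$ limit of networks of orbit size less than $\lambda_d^{\,n}n^{-C}$.*

*Proof.* Let $g$ and $m$ be as in the proof of Theorem 4.1. Put $Y=\prod_\alpha y_\alpha$ and $a=m/2^p$, which is an integer.

The group $\Gamma_0$ fixes $g$ and is transitive on the coordinates. Averaging an exponent over $\Gamma_0$ shows that the origin lies in the convex hull of the exponents of $(g/Y^a)^J$, for every $J\ge1$. By [DvdK98], the coefficient of $Y^{aj}$ in $g^j$ is nonzero for arbitrarily large $j$.

Let $c_i$ be the coefficient of $(zY)^i$ in $1/(1-z^ag)$. It equals the coefficient of $Y^i$ in $g^{i/a}$ if $a\mid i$, and is zero otherwise. The sequence $(c_i)$ is not eventually zero, and it satisfies a linear recurrence with polynomial coefficients [Lip88]. Beyond the roots of the leading coefficient, a run of zeros as long as the order of the recurrence would continue forever. Hence the indices with $c_i\ne0$ have bounded gaps.

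Given a large $n=2^pk$, choose $i\le k$ with $c_i\ne0$ and $k-i=O_d(1)$. The form
$$
f=g^{i/a}\,Y^{k-i}
$$
has type $(n,n/2)$ and satisfies $\delta(f)\le n/\lambda_d+O_d(1)$. By Corollary 3.4 and Lemma 1.2(b), $\Pi_dP_f$ is orthogonal to all the networks in the statement.

On the other hand, polarising (3) gives
$$
(P_f,\,x_{A_1}\cdots x_{A_d}e_{A_p})=\tau_f(e_{A_1},\dots,e_{A_p}).
$$
Summing over the terms of $\Psi_n$ shows that $(P_f,\Psi_n)$ is the coefficient of $Y^k$ in $f$. Thus $\langle\Pi_dP_f,\Psi_n\rangle_{L^2}=d!\,c_i\ne0$. ∎

For example, take the quartic map defined by five independent halves of $[n]$. The least orbit size that computes or approximates it is $6^n$, up to a polynomial factor.

### 4.3. The three regimes

For general $n$ we need three further estimates. The first carries obstructions to larger ground sets.

**Lemma 4.4.** *If $r\le n_0\le n$, then $w_d(n,r)\ge w_d(n_0,r)$.*

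*Proof.* Let $f\ne0$ have type $(n_0,r)$, and suppose that $P_f$ vanishes on all orbits of size at most $w$. The nonzero form $f'=f\,y_\varnothing^{\,n-n_0}$ has type $(n,r)$. Polarising the product gives
$$
P_{f'}(x)=\binom n{n_0}^{-1}\sum_{|I|=n_0}P_f^I(x|_I).
$$
Here $x|_I$ is the restriction of $x$ to the subsets of $I\subseteq[n]$, and $P_f^I$ is the copy of $P_f$ on $I$. The $\operatorname{Sym}(I)$-orbit of $x|_I$ is no larger than the $S_n$-orbit of $x$. Hence $P_{f'}$ also vanishes on all orbits of size at most $w$, and Lemma 1.2(a) applies. ∎

The second is the classical catalecticant bound, in the form used for cubature formulae.

**Proposition 4.5.** *With $k=\lfloor d/2\rfloor$,*
$$
w_d(n,r)\ge\frac{N^k}{k!\,(r+1)^{2^p}} .
$$

*Proof.* Let $Z$ be uniform on the cube $[0,1]^N\subseteq V_{n,r}$. The map $x\mapsto\mathbb E[\langle x,Z\rangle^d]\,\mathbf 1$ is equivariant. Expand it in a basis of coordinate polynomials and take one output coordinate. By (5),
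$$
\mathbb E\langle x,Z\rangle^d=\sum_{b=1}^Wc_b\langle x,u_b\rangle^d,
\qquad W\le(r+1)^{2^p}w_d(n,r).
$$
Powers of linear forms span, so $\mathbb E\phi(Z)=\sum_bc_b\phi(u_b)$ for every form $\phi$ of degree $d$.

If $W<\binom{N+k-1}{k}$, some nonzero form $\eta$ of degree $k$ vanishes at every $u_b$. Then $\phi=\eta^2\langle\,\cdot\,,\mathbf 1\rangle^{d-2k}$ vanishes at every $u_b$ but has positive expectation, a contradiction. Hence $W\ge N^k/k!$. ∎

The third uses Venn diagrams in which almost every point that is covered lies in exactly $\kappa$ of the sets.

**Proposition 4.6.** *Let $p\ge6$ and $1\le\kappa<p$, and put*
$$
\Lambda=\frac{\binom p\kappa-1}{2p\log_2p}.
$$
*If $r$ is large in terms of $p$ and $n\ge rp/\kappa$, then $w_d(n,r)\ge\Lambda^{rp/\kappa}\mathrm e^{-r}$.*

*Proof.* We may assume $\Lambda>1$. Apply Corollary 3.6 to the coordinates $y_\alpha$ with $|\alpha|=\kappa$, and then Lemma 3.8 with $\Gamma=S_p$. This gives an $S_p$-invariant form $g$ of some degree $m$ and of ratio at least $\Lambda$. The entries of its weight are equal and sum to $\kappa m$, so each is $\kappa m/p$.

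Write $r=j\kappa m/p+s$ with $0\le s<\kappa m/p$. Then $f=g^jy_{[p]}^{\,s}$ has type $(n_0,r)$, where $n_0=jm+s$. Moreover,
$$
rp/\kappa-mp\le n_0\le rp/\kappa,
\qquad
\delta(f)\le n_0/\Lambda+m .
$$
Corollary 3.4 and Lemma 4.4 give $w_d(n,r)\ge\Lambda^{n_0}n_0^{-C}$, with $C$ independent of $r$ and $n$. For large $r$ this is at least $\Lambda^{rp/\kappa}\mathrm e^{-r}$. ∎

**Theorem 4.7.** *For every $\varepsilon>0$ there is a $d_0$, and for every $d\ge d_0$ an $r_0$, such that the following holds. For all $r\ge r_0$ and $n\ge2r$,*
$$
M^{(1-\varepsilon)d}\le w_d(n,r)\le M^{(1+\varepsilon)d},
\qquad
M=\begin{cases}
N,&2r\le n\le rd,\\
d^r,&rd<n<rd^2,\\
\sqrt N,&n\ge rd^2.
\end{cases}
$$

*Proof.* Each $o(1)$ below tends to zero as $d\to\infty$, uniformly in $r$ and $n$. We use $(n/r)^r\le N\le(\mathrm en/r)^r$.

*Upper bound.* The first range is Proposition 2.2(a). In the other two, $M\ge\max\{d,\sqrt{n/r}\}^r$. Since $p\le2d$ and $M\ge d^r$, Proposition 2.2(c) gives
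$$
w_d(n,r)\le(2\mathrm e^4)^{rp}M^p\le M^{(1+5/\ln d)p}.
$$

*Lower bound in the third range.* For large $r$ we have $k!\,(r+1)^{2^p}\le2^r\le N$, where $k=\lfloor d/2\rfloor$. Proposition 4.5 then gives $w_d(n,r)\ge N^{k-1}\ge M^{d-3}$.

*Lower bound in the first two ranges.* It suffices to prove
$$
\ln w_d(n,r)\ge(1-o(1))\,p\,\min\{\ln N,\;r\ln d\}.
\tag{6}
$$
Indeed, the minimum equals $\ln M$ in the second range. In the first it is $(1-o(1))\ln M$, because $\ln N\le r(1+\ln d)$ there.

Let $H(x)=-x\ln x-(1-x)\ln(1-x)$ and $\rho=r/n\le1/2$. Choose
$$
\kappa=\max\{\lceil\rho p\rceil,\lceil\ln^2p\rceil\}.
$$
Then $n\ge rp/\kappa$, and $\kappa\le(p+1)/2$ for large $p$. The standard estimate $\binom p\kappa\ge\mathrm e^{pH(\kappa/p)}/(p+1)$ gives $\Lambda\ge\mathrm e^{pH(\kappa/p)}p^{-3}$ for large $p$.

Put $\theta=(p/\kappa)H(\kappa/p)$, so that $\theta\ge\ln(p/\kappa)\ge1/2$. For fixed $p$ there are finitely many possible values of $\kappa$, so one $r_0$ serves for all of them in Proposition 4.6. That proposition gives
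$$
\frac{\ln w_d(n,r)}{rp}\ge\theta-\frac{3\ln p}{\kappa}-\frac1p\ge(1-o(1))\,\theta .
$$

If $\kappa=\lceil\ln^2p\rceil$, then $\theta\ge\ln(p/\kappa)=(1-o(1))\ln d$, and (6) follows.

Otherwise $\kappa-1<\rho p\le\kappa$, so $p/\kappa\ge(1-o(1))/\rho$. Since $\rho\le\kappa/p\le\frac12+\frac1{2p}$, we also have $H(\kappa/p)\ge(1-o(1))H(\rho)$. Therefore
$$
r\theta\ge(1-o(1))\,nH(\rho)\ge(1-o(1))\ln N,
$$
and (6) follows again. ∎

## 5. The cost of a symmetric hidden layer

For large $d$, the lower bound in Theorem 4.1 fails if the group is not required to permute the neurons. This is a consequence of [BCK+26, Theorem 1]. For $p\ge4$, that theorem gives
$$
\operatorname{rank}(T^{\otimes m})\le2^{(0.772318\,(p-1)+o(1))m}
$$
for every concise $T\in E$, and hence for almost every $T\in E$. Here the Kronecker power $T^{\otimes m}$ is regarded as a tensor with $p$ factors. Real and complex rank differ by a factor of at most $2^p$.

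**Proposition 5.1.** *Fix $d\ge3$, let $n$ be large and put $r=\lfloor n/2\rfloor$. Every $P\in\operatorname{Poly}_d(V_{n,r},V_{n,r})^{S_n}$ is a sum of at most $N^{0.78d}$ maps $x\mapsto\langle x,u\rangle^dv$.*

*Proof.* Put $\vartheta=2^{0.775d}$. The countably many sets $\{T:\operatorname{rank}(T^{\otimes m})\le\vartheta^m\}$, $m\ge1$, cover almost all of $E$. One of them is therefore Zariski dense. On this set, submultiplicativity gives $\operatorname{rank}(T^{\otimes n})=O(\vartheta^n)$ uniformly in $T$.

By density, the $n$th powers of these tensors span the $S_n$-invariants in $E^{\otimes n}$. That space has dimension at most $(n+1)^{2^p}$ and contains the coefficient tensor of $P$. Each rank-one term contributes a vector times a product of $d$ linear forms, and such a product is a combination of $2^d$ powers of linear forms. After restriction and projection to $V_{n,r}$, we have written $P$ with $\vartheta^nn^{O_d(1)}$ terms. Finally, $N\ge2^n/(n+1)$. ∎

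A similar gap occurs for tensors with three factors. Strassen [Str88] shows that every $T\in(\mathbb C^\ell)^{\otimes3}$ satisfies $\operatorname{rank}(T^{\otimes n})\le\ell^{(2\omega/3+o(1))n}$, where $\omega<3$ is the exponent of matrix multiplication; see also [KM24]. Call a decomposition of $T^{\otimes n}$ into rank-one tensors *invariant* if $S_n$ permutes its terms.

**Theorem 5.2.** *For each $\ell\ge5$ there is a constant $C$ such that the following holds for all $T$ in a nonempty Zariski open subset of $(\mathbb C^\ell)^{\otimes3}$. For large $n$, every invariant decomposition of $T^{\otimes n}$ has at least $(\ell^2/17)^n\,n^{-C}$ terms.*

*Proof.* Apply Lemma 3.5 with $p=3$, $D=\ell^3$ and $b=17\ell$. Its hypothesis holds because
$$
\binom{18\ell-1}{\ell-1}^3\le(18\mathrm e)^{3\ell}<2^{17\ell}.
$$
We obtain a form $g$ of degree $m=\ell^3-1$ and of ratio at least $(\ell^3-1)/(17\ell-1)\ge\ell^2/17$.

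Suppose $g(T)\ne0$, and choose a coordinate $y$ with $y(T)\ne0$. Write $n=jm+s$ with $0\le s<m$, and put $f=g^jy^s$. Then $\delta(f)\le17n/\ell^2+m$ and $\tau_f(T^{\otimes n})=f(T)\ne0$. Hence $\tau_f$ is nonzero on some term of the decomposition. By Theorem 3.3, the orbit of that term has at least $(\ell^2/17)^nn^{-C}$ elements. ∎

Every such $T$ has rank at most $\ell^2$, and the $n$th power of a decomposition of $T$ is invariant. The theorem is thus sharp up to the constant $17$ in the base. In particular, for large $\ell$, invariant decompositions cannot attain Strassen's bound for a general tensor.

## 6. Scope and future directions

### Limitations

Theorem 4.7 determines the exponent to first order, and only when $r$ is large in terms of $d$. Symmetrising by multiplication makes $r_0(d)$ very large, so the theorem does not cover edge or triple features.

For half-size subsets and $d\ge5$, the bases in our upper and lower bounds differ by a factor of order $\log d$. By Proposition 4.2, closing this gap up to a constant is equivalent to finding the order of the best ratio $\lambda^*$.

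Lemma 1.2 gives a target with no correlation to any network below the threshold. For the explicit map $\Psi_n$ we prove that the approximation error is positive, but we do not estimate it.

### Deeper networks

The lower bounds use the fact that each neuron reads one linear form, which its stabiliser fixes. A neuron in a second hidden layer can read nonlinear invariants of its stabiliser, and Lemma 1.2 does not apply to it. We do not know how the three regimes change with depth.

## Appendix A. Supplementary proofs

### A.1. Proof of Lemma 3.2

Put $b=n/\lambda+c$, and suppose that $S\le S_n$ contains no $\operatorname{Alt}(\Omega)$ with $|\Omega|>b$. We bound $|S|$ from above.

Join two points if some 3-cycle in $S$ moves both. Let $\Omega_1,\dots,\Omega_k$ be the components with more than one point, let $m_i=|\Omega_i|$, and let $U$ be the set of remaining points. A family of 3-cycles with connected supports generates the alternating group on their union. Hence $3\le m_i\le b$.

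The group $S$ permutes the components. The pointwise stabiliser $S_0$ of $\bigcup_i\Omega_i$ therefore has index at most
$$
k!\prod_im_i!\le\prod_i(n\,m_i!)
$$
in $S$. It acts faithfully on $U$ and contains no 3-cycle.

*Bochert's argument bounds $S_0$.* Let $\Delta\subseteq U$ be a smallest set with trivial pointwise stabiliser in $S_0$, and suppose $|\Delta|>|U|/2$. Then $U\setminus\Delta$ is smaller than $\Delta$, so some $g\ne1$ in $S_0$ has its support in $\Delta$. Let $g$ move the point $x$. By minimality, some $h\ne1$ in $S_0$ fixes $\Delta\setminus\{x\}$ pointwise, and $h$ must move $x$.

The supports of $g$ and $h$ meet exactly in $x$, so their commutator is a 3-cycle. This is a contradiction. Thus $|\Delta|\le|U|/2$, and for large $n$,
$$
|S_0|\le n^{|U|/2}\le(b/\mathrm e)^{|U|}.
$$

*The components.* The function $m\mapsto(\mathrm em/b)^m$ decreases on $[3,b/\mathrm e^2]$. For $m$ in this interval and large $n$,
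$$
n\,m!\le n\,(\mathrm em/b)^m(b/\mathrm e)^m\le n\,(3\mathrm e/b)^3(b/\mathrm e)^m\le(b/\mathrm e)^m .
$$
At most $\mathrm e^2\lambda$ components have more than $b/\mathrm e^2$ points. For these, the bound $m!\le\mathrm em(m/\mathrm e)^m$ gives $n\,m!\le\mathrm en^2(b/\mathrm e)^m$.

Multiplying these estimates gives $|S|\le(\mathrm en^2)^{\mathrm e^2\lambda}(b/\mathrm e)^n$. Since $n!\ge(n/\mathrm e)^n$,
$$
[S_n:S]\ge(n/b)^n(\mathrm en^2)^{-\mathrm e^2\lambda}
\ge\lambda^n\,\mathrm e^{-c\lambda}(\mathrm en^2)^{-\mathrm e^2\lambda}.
$$
For large $n$ this is at least $\lambda^nn^{-C}$, with $C=2\mathrm e^2\lambda+1$. ∎
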